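# Lagrange Multipliers in Smooth Convex Minimization with One Linear Equality Constraint: Exact Deterministic Bounds and a Gain from One Coin Toss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai's two-term Polak-Ribière-Polyak (PRP) projection method computes a Lagrange multiplier estimate with every projection. We study how far this estimate can be improved when the objective is convex, with an $L$-Lipschitz gradient and bounded level sets. Let $R$ be the initial distance to the solution set.

1. Consider feasible methods that obey the Armijo-type test with parameter $\delta$, know the objective on the feasible set, and see full gradients only at their iterates. Their best worst-case error after $k$ steps is exactly $LR/(2\sqrt{1+kL/\delta})$.
2. Consider deterministic first-order methods with $N$ evaluations and no prior bound on $R$. If the feasible set has dimension at least $2N$, their best guarantee proportional to $R$ is exactly $LR/(2\theta_N)$, where $\theta_N\sim N/2$ is Nesterov's sequence. This holds even for one constraint, with infeasible evaluations allowed.
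3. For one constraint and large $N$, a method using infeasible evaluations and one coin toss beats the second bound in root mean square, by a small fixed fraction.

## 1. Introduction

Our subject is the problem
$$\min f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$
where $A$ is an $m\times n$ matrix of rank $m$ and $1\le m<n$. Write
$$D=\{x:Ax=b\},\qquad S=\{d:Ad=0\},\qquad P=I-A^T(AA^T)^{-1}A .$$

Rosen [1] proposed searching along $-P\nabla f$. Dai [2] combined this projection with the two-term PRP direction of Cheng [3] and the Armijo-type test
$$f(x_{k+1})\le f(x_k)-\delta\|x_{k+1}-x_k\|^2. \tag{2}$$
The resulting EMPRP method keeps its iterates feasible. It projects $g_k=\nabla f(x_k)$ by solving
$$AA^Tv_k=Ag_k,\qquad p_k=Pg_k=g_k-A^Tv_k. \tag{3}$$
Dai proved that $\liminf\|p_k\|=0$. Li and Zhou [4] obtained stronger convergence for a related unconstrained method with the standard Armijo test.

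The vector $v_k$ estimates the Lagrange multiplier $v^*$, but a small residual $p_k$ does not by itself say how accurate the estimate is. We measure the error by
$$E(v)=\|A^T(v-v^*)\|.$$
Throughout, $f$ is convex and $L$-smooth with bounded level sets, and $R$ is the distance from $x_0\in D$ to the solution set.

Exact bounds are known for other error measures. Building on Drori and Teboulle [5], Kim and Fessler [6] gave the optimized gradient method (OGM), and Drori [7] proved it exactly optimal for function values. Their function value bound implies a multiplier error of about $\sqrt2LR/N$ after $N$ evaluations. Drori and Taylor [8] treated the distance to a strongly convex minimizer. Grimmer and Wang [9] studied dual certificates for unconstrained problems. Ouyang and Xu [10] gave lower bounds for affinely constrained problems in which $A$ is accessed through matrix-vector products. We know of no published exact bound for $E$.

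We ask what the test (2) and feasibility each cost in multiplier accuracy.

- The test (2) limits the error to order $k^{-1/2}$ if full gradients are seen only at the iterates. EMPRP attains this order, with a constant depending on the initial level set (Theorems 2 and 3).
- For deterministic methods that are not told a bound on $R$, feasibility costs nothing when $n-m\ge2N$. A feasible method guarantees $LR/(2\theta_N)$, and no such method, feasible or not, has a smaller constant for any $m\ge1$ (Theorems 5 and 8).
- For $m=1$ and large $N$, a randomized infeasible method does have a smaller constant (Theorem 10).

Theorem 8 is the main result. It uses a resisting oracle [11], a smoothed maximum of affine functions as in [12], and the function levels of [7]. The difficulty is that the normal direction of a single constraint cannot be hidden: the method may probe it at any step. We handle this with an adaptive sequence of chords of a parabola. The randomized method borrows the one-point difference idea of Flaxman et al. [13].

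Section 2 treats EMPRP and the test (2). Section 3 gives the faster feasible method, and Section 4 proves the matching lower bound. Section 5 treats randomization.

## 2. Algorithm and the Cost of the Armijo-Type Test

**Assumption A.** The function $f:\mathbb R^n\to\mathbb R$ is convex, its gradient is $L$-Lipschitz, and its level sets are bounded.

We use two standard facts. First [14, Theorem 2.1.5],
$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2. \tag{4}$$
Hence all solutions of (1) have the same gradient $A^Tv^*$. We write $f^*$ for the optimal value and $x^*$ for the solution nearest to $x_0$.

Second [15], if $G$ is finite and convex, its *envelope*
$$f(x)=\min_y\{G(y)+\tfrac12\|x-y\|^2\}$$
is convex with a 1-Lipschitz gradient, and
$$g\in\partial G(y)\ \Longrightarrow\ f(y+g)=G(y)+\tfrac12\|g\|^2,\quad \nabla f(y+g)=g. \tag{5}$$
If $G$ is coercive, so is $f$.

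**Algorithm 1** (EMPRP [2]).

*Step 0.* Take $x_0\in D$, $\delta\in(0,1/2)$, $\rho\in(0,1)$ and $k=0$.

*Step 1.* Compute $v_k,p_k$ from (3). Stop if $p_k=0$.

*Step 2.* Set $d_0=-p_0$ and, for $k\ge1$,
$$d_k=-p_k+\beta_k\Big(I-\frac{p_kp_k^T}{\|p_k\|^2}\Big)d_{k-1},\qquad \beta_k=\frac{p_k^T(g_k-g_{k-1})}{\|p_{k-1}\|^2}.$$

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$ with the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ satisfying (2). Increase $k$ and return to Step 1.

If the algorithm stops, we regard its sequences as constant afterwards.

**Theorem 2.** *Let Assumption A hold, and let $R_0$ be the largest distance from a point of $\{x\in D:f(x)\le f(x_0)\}$ to the solution set. For $k\ge1$, Algorithm 1 satisfies*
$$E(v_k)\le R_0\sqrt{\frac{2L}{ck}},\qquad c=\delta\min\Big\{1,\frac{\rho^2\delta^2}{(\delta+L/2)^2(\delta^2+L^2)}\Big\}.$$

*Proof.* We have $d_k\in S$ and $g_k^Td_k=-\|p_k\|^2$. Convexity and (2) give $\delta\alpha_k\|d_k\|^2\le\|p_k\|^2$. Hence
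$$|\beta_k|\,\|d_{k-1}\|\le \frac{L\alpha_{k-1}\|d_{k-1}\|^2}{\|p_{k-1}\|^2}\|p_k\|\le\frac L\delta\|p_k\|,$$
and so $\|p_k\|^2\le\|d_k\|^2\le(1+L^2/\delta^2)\|p_k\|^2$.

If $\alpha_k<1$, the step $\alpha_k/\rho$ was rejected. Smoothness then gives $\alpha_k\|d_k\|^2>\rho\|p_k\|^2/(\delta+L/2)$. Whether or not $\alpha_k=1$, it follows that $\Delta_k=f(x_k)-f^*$ satisfies
$$\Delta_k-\Delta_{k+1}\ge c\|p_k\|^2\ge c\Delta_k^2/R_0^2 .$$
Thus $\Delta_k\le R_0^2/(ck)$. Finally, (4) gives $E(v_k)^2\le2L\Delta_k$. □

Call a deterministic procedure an *Armijo-type method* if it produces feasible points $x_1,\dots,x_k$ satisfying (2) and then outputs an estimate $\hat v$. It may use the whole restriction of $f$ to $D$, together with the gradients at $x_0,\dots,x_k$. The class contains Algorithm 1 and Rosen's method with the test (2), with any postprocessing of the $v_j$.

**Theorem 3.** *Over problems satisfying Assumption A with a solution within distance $R$ of $x_0$, the smallest worst-case error of a $k$-step Armijo-type method is*
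$$\frac{LR}{2\sqrt{1+kL/\delta}}.$$

*Proof.* Dividing $f$ and $\delta$ by $L$, we may take $L=1$. Put $K=1+k/\delta$.

*Lower bound.* Let $\gamma=R/(2K)$ and $u=R/(2\sqrt K)$. Choose orthonormal coordinates $(s,t,\xi)$ with origin in $D$, with $x_0=(R,0,0)$, and with the $t$-axis orthogonal to $S$. Let $f^\pm$ be $\|\xi\|^2/2$ plus the envelope of
$$G^\pm(s,t)=\max\{\gamma|s|,\ u^2\pm ut,\ |t|-u\}.$$
Both functions satisfy Assumption A. They agree on $D$, because they are mirror images in $t$.

By (5) at $(0,\mp u)$, we have $\nabla f^\pm(0)=(0,\pm u,0)$. Thus the origin solves both problems. By (5) at $(s-\gamma,0)$,
$$\nabla f^\pm(s,0,\xi)=(\gamma,0,\xi)\quad\text{for }s\ge\gamma+u^2/\gamma=R-k\gamma/\delta .$$
Let $s_j$ be the first coordinate of $x_j$. The Cauchy–Schwarz inequality, (2), and convexity give
$$\delta(R-s_j)^2/j\le f^\pm(x_0)-f^\pm(x_j)\le\gamma(R-s_j).$$
So $s_j\ge R-j\gamma/\delta$, and the method receives the same information from $f^+$ and $f^-$. Its error is at least $u$ on one of them.

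*Upper bound.* Write $x_0=x^*+r_0d$ with a unit vector $d\in S$ and $0\le r_0\le R$. Let $\varphi(r)=f(x^*+rd)$. Define $x_j=x^*+r_jd$ by
$$r_{j+1}+\varphi'(r_{j+1})/\delta=r_j .$$
Then $0\le r_{j+1}\le r_j$, and convexity gives (2). With $a=\varphi'(r_k)$, monotonicity of $\varphi'$ gives $r_k\le R-ka/\delta$. Adding (4) for both orders of $x_k,x^*$ yields $E(v_k)^2+a^2\le ar_k$. Therefore
$$E(v_k)^2\le aR-Ka^2\le R^2/(4K).\qquad\square$$

In the example, points of the initial feasible level set satisfy $\|\xi\|^2\le2\gamma(R-|s|)\le R^2-s^2$. Hence $R_0\le R$, and the order in $k$ of Theorem 2 is sharp.

## 3. Improvement for Algorithm 1

Algorithms and proofs are written for $L=1$ from now on. For general $L$, apply the algorithm to $f/L$ and multiply its output by $L$. Let
$$\theta_0=0,\qquad \theta_k=\tfrac12\Big(1+\sqrt{1+4\theta_{k-1}^2}\Big).$$
Then $\theta_k^2-\theta_{k-1}^2=\theta_k$, and $2\theta_k\ge k+1$ for $k\ge1$.

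**Algorithm 4** (projected OGM with averaged multipliers).

*Step 0.* Set $y_0=z_0=x_0$.

*Step 1.* For $k=1,\dots,N$, set $x_k=(1-1/\theta_k)y_{k-1}+z_{k-1}/\theta_k$, compute (3), and set
$$y_k=x_k-p_k,\qquad z_k=z_{k-1}-2\theta_kp_k .$$

*Step 2.* Output $\displaystyle\hat v_N=\frac12v_N+\frac1{2\theta_N^2}\sum_{k=1}^N\theta_kv_k$.

The next proof is the known potential argument for OGM [6, 16], with the normal components of the gradients retained.

**Theorem 5.** *Under Assumption A, Algorithm 4 evaluates $f$ only on $D$, and $E(\hat v_N)\le LR/(2\theta_N)$.*

*Proof.* All steps lie in $S$. Put $\Psi_k=f(x_k)-\|p_k\|^2/2$ and $w_k=A^T(v_k-v^*)$. Apply (4) to the pairs $(x_k,x^*)$, $(x^*,x_k)$ and, for $k\ge2$, $(x_{k-1},x_k)$. This gives
$$\Psi_k-f^*\ge\tfrac12\|w_k\|^2, \tag{6}$$
$$\Psi_k-f^*\le p_k^T(y_k-x^*)-\tfrac12\|w_k\|^2, \tag{7}$$
$$\Psi_k-\Psi_{k-1}\le p_k^T(y_k-y_{k-1}). \tag{8}$$
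By Step 1,
$$\theta_kp_k^T(y_k-x^*)+\theta_{k-1}^2p_k^T(y_k-y_{k-1})=\tfrac14\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big). \tag{9}$$
Multiply (7) by $\theta_k$ and (8) by $\theta_{k-1}^2$, and sum over $k$:
$$\theta_N^2(\Psi_N-f^*)+\frac12\sum_{k=1}^N\theta_k\|w_k\|^2+\frac14\|z_N-x^*\|^2\le\frac{R^2}4. \tag{10}$$
The weights in Step 2 sum to one. The claim follows from (6), (10) and Jensen's inequality. □

## 4. Lower Bound for Deterministic Methods

A *first-order method* is given $A,b,x_0,L$ and $N$, but no bound on $R$. It evaluates $(f,\nabla f)$ at $N$ adaptively chosen points of $\mathbb R^n$ and outputs $\hat v$. The points need not be feasible, and no span condition is imposed. We first prove two planar lemmas.

### 4.1. Chords of a Parabola

Identify $\ell=(\ell^0,\ell^1)\in\mathbb R^2$ with the affine function $\ell(t)=\ell^0+\ell^1t$, and put $\Gamma(u)=(u^2,u)$.

A *state* is a vector $\pi=(h,\eta)$ with $h>0$ and $\|\pi\|\le1$. It determines the interval
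$$I(\pi)=\{u:\pi^T\Gamma(u)\le1\}=[u^-,u^+],\qquad u^-u^+=-1/h .$$
This interval will consist of multipliers that the method has not excluded.

The *chord* of $\pi$ is the segment from $\Gamma(u^-)$ to $\Gamma(u^+)$. Equivalently, it is the set of $\ell$ with $\pi^T\ell=1$ and $\ell^1\in I(\pi)$. Since $\Gamma(u^-)^T\Gamma(u^+)=h^{-2}-h^{-1}\ge0$,
$$\text{any two points of a chord have a nonnegative inner product.} \tag{11}$$

Call $\pi$ *admissible* if it lies in the cone generated by its chord, that is, if $1/u^-\le\eta/h\le1/u^+$. If such a state has $\eta\ne0$, then $h/\eta\notin(u^-,u^+)$, so $\pi^T\Gamma(h/\eta)\ge1$. Every admissible state therefore satisfies
$$\eta^2\le h\|\pi\|^2. \tag{12}$$

Let $q_k=2\theta_k/(2\theta_k-1)$, and define $\psi_1<\dots<\psi_N=1$ by $\psi_k=q_k\psi_{k-1}$. Then
$$\frac{4\theta_k^2}{\psi_k}-\frac{4\theta_{k-1}^2}{\psi_{k-1}}=\frac{2\theta_k}{\psi_{k-1}}. \tag{13}$$

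For both lemmas, fix $2\le k\le N$ and an admissible state $\pi$ of norm $\psi_{k-1}$, with $\eta=0$ if $k=2$. Let $\pi'=(h',\eta')$ range over the arc
$$\mathcal C=\{\pi':\|\pi'\|=\psi_k,\ h'\ge h\}.$$
The following quantities are continuous on $\mathcal C$:
$$\kappa=\pi'^T(\pi'-\pi)>0,\quad \tilde\ell=\frac{\pi'-\pi}{\kappa},\quad \gamma=\sqrt{\kappa/h}\,\|\tilde\ell\|>0,\quad \ell=\tilde\ell+(\gamma^2,0). \tag{14}$$
They satisfy $\pi'^T\tilde\ell=1$ and $\pi^T\ell=1-\kappa\|\tilde\ell\|^2+h\gamma^2=1$.

**Lemma 6.** *For every $\pi'\in\mathcal C$, we have $\|\ell\|^2/\gamma^2\le2\theta_k/\psi_{k-1}$.*

*Proof.* From (14),
$$\frac{\|\ell\|^2}{\gamma^2}=\frac h\kappa+\frac{2(h'-h)}\kappa+\frac{\|\pi'-\pi\|^2}{\kappa h}=\frac{h'^2+(\eta'-\eta)^2}{\kappa h}.$$
Divide $\pi$ and $\pi'$ by $\psi_{k-1}$, keeping the notation. Now $h^2+\eta^2=1$ and $\|\pi'\|=q:=q_k$. With $\lambda=2\theta_kh$, the claim becomes
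$$\lambda hh'+(\lambda-2)\eta\eta'\le B:=(\lambda-1)q^2-\eta^2. \tag{15}$$

We first show that
$$\lambda\ge2\quad\text{and}\quad(1-h)(1+h-q^2)\ge0. \tag{16}$$
For $k=2$ this holds because $h=1$. For $k\ge3$, (12) reads $1-h^2\le h\psi_{k-1}\le h/q$. Thus $h>0.6$, and $\lambda>2$ since $\theta_k>2$.

*Case (i): $k\ge4$.* Here $q<1.25$, so $q^2<1+h$.

*Case (ii): $k=3$.* Here $1.29<q<1.296$, so $q^2<1.68$. If $h\le0.68$, then $q(1-h^2)>0.69>h$, a contradiction. So again $q^2<1+h$, and (16) is proved.

Since $2\theta_k(q-1)=q$, we have
$$(\lambda-1)q^2+\eta^2-\lambda q=(1-h)(1+h-q^2)\ge0 .$$
Hence $B\ge\lambda q-2\eta^2\ge0$, and
$$\begin{aligned}B^2&=\big((\lambda-1)q^2+\eta^2\big)^2-4(\lambda-1)q^2\eta^2\\&\ge q^2\big(\lambda^2-4(\lambda-1)\eta^2\big)=q^2\big(\lambda^2h^2+(\lambda-2)^2\eta^2\big).\end{aligned}$$
The Cauchy–Schwarz inequality gives (15). □

**Lemma 7.** *For every continuous function $t:\mathcal C\to\mathbb R$, there is $\pi'\in\mathcal C$ such that*

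*(i) $\pi'$ is admissible, $I(\pi')\subseteq I(\pi)$, and $\ell$ lies on the chord of $\pi$;*

*(ii) $\tilde\ell(t(\pi'))\ge u^2+u\,t(\pi')$ for all $u\in I(\pi')$.*

*Proof.* In this proof, $u^\pm$ denote the endpoints of $I(\pi')$. Put $a=\tilde\ell^1=\ell^1$.

At the two ends of $\mathcal C$ we have $\tilde\ell^0=0$, so $\eta'a=1$ and $\pi'^T\Gamma(a)>1$. Also, $\eta'$ has opposite signs at the two ends. Thus $a<u^-$ at one end and $a>u^+$ at the other. By continuity there is a subarc on which $a\in I(\pi')$, with $a=u^-$ at one end and $a=u^+$ at the other.

On this subarc, $\tilde\ell$ lies on the chord of $\pi'$. By (11),
$$\pi^T\Gamma(u^\pm)=1-\kappa\tilde\ell^T\Gamma(u^\pm)\le1 .$$
Hence $I(\pi')\subseteq I(\pi)$, and $\ell$ lies on the chord of $\pi$. The inclusion of intervals also shows that the cone of the new chord contains the cone of the old one. It therefore contains $\pi'=\pi+\kappa\tilde\ell$. This proves (i) on the whole subarc.

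By convexity in $u$, it suffices to check (ii) at $u=u^\pm$. Both $\tilde\ell$ and $\Gamma(u^\pm)$ have inner product one with $\pi'$, so
$$\tilde\ell(t)-(u^2+ut)=(a-u)(t-\eta'/h')\qquad(u=u^\pm).$$
If $t\ge\eta'/h'$ at the end where $a=u^+$, choose that end. If $t\le\eta'/h'$ at the end where $a=u^-$, choose that end. Otherwise $t-\eta'/h'$ changes sign on the subarc, and we choose one of its zeros. □

### 4.2. The Resisting Oracle

**Theorem 8.** *Fix $A$, $b$ and $x_0\in D$, with $m\ge1$ and $n-m\ge2N$. Suppose a deterministic first-order method with $N\ge1$ evaluations guarantees $E(\hat v)\le KLR$ for every $f$ satisfying Assumption A. Then $K\ge1/(2\theta_N)$.*

*Proof.* Translate so that $x_0=0$ and $D=S$, and fix a unit vector $\nu\perp S$. The first query $x_1$ does not depend on $f$. Put $T=\nu^Tx_1$.

*The answers.* On receiving $x_k$, choose a unit vector $e_k\in S$ orthogonal to $e_1,\dots,e_{k-1}$ and to $x_1,\dots,x_k$. This is possible because $\dim S\ge2N$. We will choose $\gamma_k>0$, an affine function $\ell_k$, and an admissible state $\pi_k$ of norm $\psi_k$. We then answer with the value and gradient of the envelope of
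$$G_k(x)=\max_{j\le k}\{\gamma_je_j^Tx+\ell_j(\nu^Tx)\}.$$

Let $\bar x_k$ minimize $G_k(y)+\|y-x_k\|^2/2$, and put $t_k=\nu^T\bar x_k$. The subgradient $x_k-\bar x_k$ is a convex combination of the vectors $\gamma_je_j+\ell_j^1\nu$ with $j\le k$. Hence
$$e_k^T\bar x_k\ge-\gamma_k,\qquad e_j^T\bar x_k=0\quad(j>k). \tag{17}$$
Our choices will ensure that
$$G_k(\bar x_k)\ge u^2+ut_k\quad\text{for all }u\in I(\pi_k). \tag{18}$$

For $k=1$, take $\pi_1=(\psi_1,0)$, $\gamma_1^2=1/\psi_1$ and $\ell_1=(2/\psi_1,T)$. Then $t_1=0$ and $G_1(\bar x_1)=1/\psi_1$, which gives (18).

For $k\ge2$, use (14) with $\pi=\pi_{k-1}$ to obtain a candidate $(\gamma_k,\ell_k)$ for each $\pi'\in\mathcal C$. The resulting $t_k$ is continuous in $\pi'$, since $\bar x_k$ minimizes a 1-strongly convex function depending continuously on $\pi'$. Let $\pi_k$ be the state given by Lemma 7. By (17),
$$G_k(\bar x_k)\ge\ell_k(t_k)-\gamma_k^2=\tilde\ell(t_k),$$
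and (18) follows. Lemma 6 and (13) give
$$\sum_{k=1}^N\frac{\|\ell_k\|^2}{\gamma_k^2}\le\frac4{\psi_1}+T^2+\sum_{k=2}^N\frac{2\theta_k}{\psi_{k-1}}=4\theta_N^2+T^2. \tag{19}$$

*Functions consistent with the answers.* For $u\in I(\pi_N)$, let $f^u$ be the envelope of
$$G^u(x)=\max\{G_N(x),\ u^2+u\nu^Tx,\ \|x\|-\Lambda\}.$$
Take $\Lambda$ so large that the last term is inactive at the finitely many points used below. Then $f^u$ satisfies Assumption A.

For $j>k$, the point $\ell_j$ lies on the chord of $\pi_{j-1}$, and $I(\pi_{j-1})\subseteq I(\pi_k)$. By (17) and (18), the $j$th affine piece is therefore at most $G_k(\bar x_k)$ at $\bar x_k$. By (18), the same holds for $u^2+u\nu^Tx$.

Thus $G^u\ge G_k$ with equality at $\bar x_k$, so $x_k-\bar x_k\in\partial G^u(\bar x_k)$. By (5), $f^u$ reproduces all $N$ answers.

*Their solutions.* Put
$$x^u=-\sum_{j=1}^N\frac{\ell_j(-u)}{\gamma_j}e_j\in D .$$
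Every affine piece of $G^u$ vanishes at $x^u-u\nu$, so $u\nu$ is a subgradient there. By (5), $\nabla f^u(x^u)=u\nu$. Hence $x^u$ solves (1), with $A^Tv^*=u\nu$.

*The bound.* Write $\pi_N=(h,\eta)$, $I(\pi_N)=[u^-,u^+]$, $W=u^+-u^-$ and $r_\pm=\|x^{u^\pm}\|$. Since $h\le1$, every $\ell$ satisfies
$$|u^-|\,\ell(-u^+)^2+u^+\ell(-u^-)^2=W\big((\ell^0)^2+(\ell^1)^2/h\big)\le\frac Wh\|\ell\|^2 .$$
Also $1/|u^-|+1/u^+=hW$. By the Cauchy–Schwarz inequality and (19),
$$(r_++r_-)^2\le hW\big(|u^-|r_+^2+u^+r_-^2\big)\le W^2(4\theta_N^2+T^2).$$
The method gives the same output on $f^{u^+}$ and $f^{u^-}$. Its guarantee and the triangle inequality give $W\le K(r_++r_-)$. Therefore
$$K\ge(4\theta_N^2+T^2)^{-1/2}.$$

Finally, for $s>0$, apply the method to $s^2f(\cdot/s)$ and divide its output by $s$. This defines a method with the same guarantee and first query $x_1/s$. We may thus replace $T$ by $T/s$ and let $s\to\infty$. □

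## 5. Improvement by Randomization

Let $m=1$, and scale the constraint so that $A=\nu^T$ with $\|\nu\|=1$. This leaves $E$ unchanged. The next method spends its last steps on a parallel hyperplane, on a randomly chosen side of $D$. It then corrects the multiplier using the decrease observed there.

**Algorithm 9.** Fix $1\le M<N$, and put $\zeta=1-\theta_M^2/\theta_N^2$ and $\mu=5\sqrt\zeta$.

*Step 0.* Run Algorithm 4 for $M$ steps, and set $\tau=\|z_M-x_0\|/(2\theta_M)$. If $\tau=0$, output $\hat v_M$.

*Step 1.* Draw $\sigma\in\{-1,1\}$ uniformly, and set $T=\sigma(1-\mu)\tau$.

*Step 2.* Continue the recursion for $k=M+1,\dots,N$, computing $p_k,v_k$ from $\nabla f(x_k+T\nu)$. For these $k$, let $\Psi_k=f(x_k+T\nu)-\|p_k\|^2/2$.

*Step 3.* Compute
$$\Delta=\Psi_M+v_MT+\tfrac12T^2-\Psi_N,\qquad \omega=v_M+T-v_N,$$
$$Q=\Delta-2\mu\tau\max\{0,-\sigma\omega\},\qquad C_\sigma=\min\{\max\{Q/\tau,0\},\,2\zeta\tau\}.$$
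Output $\hat v=\hat v_M-\sigma C_\sigma$.

**Theorem 10.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. For each $N\ge N_0$ there is $M$, depending only on $N$, such that Algorithm 9 satisfies*
$$\big(\mathbb E_\sigma\,E(\hat v)^2\big)^{1/2}\le(1-c_0)\frac{LR}{2\theta_N}$$
*for $m=1$, every $n\ge2$, and every $f$ satisfying Assumption A.*

*Proof.* All constants in $O(\cdot)$ are absolute, and $\zeta$ is assumed sufficiently small. If $R=0$, the output is exact. Otherwise rescale as at the end of the preceding proof, so that $R=2\theta_M$. The algorithm commutes with this rescaling. The bound to be improved becomes $R/(2\theta_N)=\sqrt{1-\zeta}$.

Put
$$w_k=v_k-v^*,\quad \varepsilon=\hat v_M-v^*,\quad X=\Psi_M-f^*-\tfrac12w_M^2,\quad r=\frac{\|z_M-x^*\|}{2\theta_M}.$$
By (6), $X\ge0$. Replacing $(\nu,\sigma)$ by $(-\nu,-\sigma)$ if needed, assume $\varepsilon\ge0$.

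The $\theta_k$-weighted mean of $w_1,\dots,w_M$ is $2\varepsilon-w_M$. So (10) at step $M$, Jensen's inequality and the triangle inequality give
$$X+r^2+(w_M-\varepsilon)^2\le1-\varepsilon^2,\qquad|\tau-1|\le r\le1. \tag{20}$$
In particular, $0\le C_\sigma\le4\zeta$.

*Case (i): $\varepsilon\le1-5\zeta$.* The error is at most $1-\zeta$ for both signs.

*Case (ii): $\varepsilon>1-5\zeta$.* By (20), $X+r^2\le10\zeta$, and both $w_M$ and $\tau$ equal $1+O(\sqrt\zeta)$. More precisely, $|w_M-\tau|\le\sqrt{20\zeta}+5\zeta\le\mu\tau$. Thus
$$0\le w_M-(1-\mu)\tau\le2\mu\tau. \tag{21}$$

We bound $\Delta$ from both sides. Let
$$f_T=f^*+v^*T+\tfrac12T^2,\qquad \tilde\Psi=\Psi_M+v_MT+\tfrac12T^2.$$
For $k>M$, inequality (4) and the bound $aT-a^2/2\le T^2/2$ give
$$\Psi_k-f_T\le p_k^T(y_k-x^*).$$
They also give (8), with $\Psi_M$ replaced by $\tilde\Psi$ when $k=M+1$. Summing with (9) yields
$$\Psi_N-f_T\le(1-\zeta)(\tilde\Psi-f_T+r^2).$$
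Since $\tilde\Psi-f_T=X+w_M^2/2+w_MT$, we obtain
$$\Delta\ge\zeta\big(\tfrac12w_M^2+w_MT\big)-r^2. \tag{22}$$
On the other hand, (4) gives $\Psi_N\ge f^*+v^*T+w_N^2/2$. As $w_N=w_M+T-\omega$, this implies
$$\Delta\le X+(w_M+T)\omega. \tag{23}$$

If $\sigma=-1$, then (21) and (23) give $Q\le X$. Hence
$$C_{-1}\le X+O(\zeta^{3/2}).$$

If $\sigma=1$, then (22) gives both $\Delta\ge-r^2$ and $\Delta\ge\frac32\zeta-r^2-O(\zeta^{3/2})$. Since $w_M+T\ge1$, (23) gives $\max\{0,-\omega\}\le X+r^2\le10\zeta$. Also $2\zeta\tau\ge\frac32\zeta$. Hence
$$C_1\ge\tfrac32\zeta-r^2-O(\zeta^{3/2}).$$

The two errors $\varepsilon+C_{-1}$ and $\varepsilon-C_1$ both equal $1+O(\zeta)$, so their root mean square exceeds their mean by $O(\zeta^2)$. By (20), it is at most
$$\varepsilon+\tfrac12(1-\varepsilon^2)-\tfrac34\zeta+O(\zeta^{3/2})\le1-\tfrac34\zeta+O(\zeta^{3/2}).$$

In both cases, the root mean square error divided by $\sqrt{1-\zeta}$ is at most $1-\zeta/4+O(\zeta^{3/2})$. This is at most $1-\zeta/5$ whenever $\zeta\le\zeta_0$, for an absolute constant $\zeta_0>0$.

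As $M$ varies, consecutive values of $\zeta$ differ by at most $1/\theta_N$. For large $N$ we can therefore choose $\zeta\in[\zeta_0/2,\zeta_0]$. Take $c_0=\zeta_0/10$. □

## 6. Conclusions

Under Assumption A, the multiplier estimates of EMPRP converge at the rate $k^{-1/2}$, and no Armijo-type method improves this order. Dropping the test (2) gives the guarantee $LR/(2\theta_N)$ with feasible iterates. When $n-m\ge2N$ and no bound on $R$ is supplied, this constant is optimal among deterministic first-order methods, even with one constraint and infeasible evaluations. For one constraint and large $N$, a single coin toss improves it.

We have not optimized the gain $c_0$, and the best randomized constant remains open. Theorem 8 also does not settle whether a deterministic method that is told a bound on $R$ can benefit from infeasible evaluations when there is one constraint.
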